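\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cb}[1]{\boldsymbol{#1}}
\newcommand{\cpb}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\bA}{\cb{A}}
\newcommand{\bC}{\cb{C}}
\newcommand{\bH}{\cb{H}}
\newcommand{\bQ}{\cb{Q}}
\newcommand{\bR}{\cb{R}}
\newcommand{\I}{\cb{I}}
\newcommand{\bu}{\cb{u}}
\newcommand{\bw}{\cb{w}}
\newcommand{\bx}{\cb{x}}
\newcommand{\bz}{\cb{z}}
\newcommand{\bd}{\cb{\delta}}
\newcommand{\bpsi}{\cb{\psi}}
\newcommand{\tpsi}{\widetilde{\cb{\psi}}}
\newcommand{\tw}{\widetilde{\cb{w}}}
\newcommand{\B}{\cpb{B}}
\newcommand{\K}{\cpb{K}}
\newcommand{\Mg}{M_{\nabla}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{trace}}

\begin{document}

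\title{On the exact compression thresholds\\ of the doubly-compressed diffusion LMS algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networked agents with a limited energy budget can save on communication by exchanging only part of their data. In the doubly-compressed diffusion LMS algorithm of Harrane, Flamary and Richard, each node shares $M$ of the $L$ entries of its estimate and $\Mg$ entries of its gradient. The existing analysis omits the combination step and concludes that small step-sizes always give stability. In this paper, we include the combination step and show that stability is governed by a sharp compression threshold. Without combination, or with combination and balanced step-sizes, the algorithm is stable in the mean over the full LMS range $\mu<2/\lambda_{\max}$ if $(1-\theta)\Mg/L<4ML/(L+M)^2$, where $\theta$ is the smallest self-weight of the adaptation step. If the inequality is reversed, there is a path network on which it diverges for all step-sizes. We also find the exact thresholds for commuting covariances and for a common step-size. Next, we prove mean-square stability and a steady-state error bound, with no small step-size approximation and no dependence on the network size. Finally, we determine the order of the worst-case mean-square step-size limit on both sides of the threshold.
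\end{abstract}

\section{Introduction}

In an adaptive network, agents estimate a common parameter vector from streaming data and cooperate with their neighbors to do so. Diffusion LMS is the reference algorithm for this task~\cite{sayed}. One of its merits is that a local bound on each step-size makes the whole network stable in the mean, whatever the topology. Consensus strategies lack this property~\cite{tu}.

The price of cooperation is traffic, and several ways of lowering it have been studied. Nodes may consult only some of their neighbors~\cite{arablouei2015}, or transmit selected entries~\cite{arablouei2014} or projections~\cite{sayin} of their estimates. Random links and random partial updates are analyzed in~\cite{zhao,wang}. More recent schemes use differential compression~\cite{koloskova,carpentiero,gan}, error feedback~\cite{alghunaim}, or normalized partial messages~\cite{sha}. In these methods, the gradient that drives a node is evaluated at a point held by that node. The doubly-compressed diffusion LMS (DCD) of Harrane, Flamary and Richard~\cite{harrane} is different. A neighbor receives part of an estimate, completes it with its own entries, and returns part of its gradient at this hybrid point. This couples the nodes through their covariance matrices. Asymmetric matrix-valued couplings are known to be able to destabilize synchronization dynamics~\cite{tuna}.

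To our knowledge, the most complete analysis of DCD is still that of~\cite{harrane}. It sets the combination matrix to the identity and leaves the general case open. It gives a mean stability condition for every compression level, and an approximate mean-square recursion without a mean-square stability condition. We shall see that the mean stability condition is not correct as stated, and that no step-size bound alone can replace it.

In this paper, we first prove a mean stability theorem for DCD with its combination step (Theorem~\ref{th:mean}). Both its compression threshold and its step-size bound are sharp. Then, we obtain the exact critical compression level for four classes of networks (Theorem~\ref{th:thresholds}). Next, we give explicit conditions for mean-square stability and bound the steady-state error (Theorem~\ref{th:ms}). We show that these conditions have the optimal order in the strength of the combination step and in the eigenvalue spread (Theorem~\ref{th:order}). Finally, we construct the networks that prove the converse statements.

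\emph{Notation:} Vectors and matrices are written in boldface. We use $[\bx]_k$ or $\bx_k$ for the $k$-th block of $\bx$, $(\cdot)^*$ for conjugate transposition, $\rho(\cdot)$ for the spectral radius, $\otimes$ for the Kronecker product, and $\preceq$ for the positive semidefinite order. We write $\|\bx\|_{\bR}^2=\bx^*\bR\bx$, and $\|\bx\|$ is the Euclidean norm. The operators $\col\{\cdot\}$ and $\diag\{\cdot\}$ form block vectors and block diagonal matrices.

\section{Diffusion LMS and its doubly-compressed variant}

\subsection{Diffusion LMS}

At time $i$, each of $N$ nodes observes a pair $\{d_k(i),\bu_{k,i}\}$ such that
\begin{equation}
d_k(i)=\bu_{k,i}^\top\bw^o+v_k(i).
\end{equation}
The vector $\bw^o\in\mathbb{R}^L$ is unknown. The regressor $\bu_{k,i}$ has zero mean and covariance $\bR_k\succ0$, and the noise $v_k(i)$ has zero mean and variance $\sigma_{v,k}^2$. Diffusion LMS alternates two steps:
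\begin{equation}
\bpsi_{k,i}=\bw_{k,i-1}+\mu_k\sum_{\ell}c_{\ell k}\bu_{\ell,i}\big[d_\ell(i)-\bu_{\ell,i}^\top\bw_{k,i-1}\big],
\qquad
\bw_{k,i}=\sum_\ell a_{\ell k}\bpsi_{\ell,i}.
\end{equation}
The step-sizes $\mu_k$ are positive. The nonnegative matrices $\bA=(a_{\ell k})$ and $\bC=(c_{\ell k})$ vanish on pairs of nodes that are not neighbors. Stability in the mean holds if $\mu_k\lambda_{\max}(\sum_\ell c_{\ell k}\bR_\ell)<2$ for all $k$~\cite{sayed}.

We take $\bA$ left-stochastic, that is, with unit column sums, and we fix a vector $\cb{\pi}$ with positive entries such that $\bA\cb{\pi}=\cb{\pi}$. Such a vector exists if $\bA$ is irreducible or doubly stochastic. We assume that $\bC$ has no zero row or column. Only the products $\mu_kc_{\ell k}$ matter, so we take $\bC$ left-stochastic without loss of generality.

\subsection{Doubly-compressed diffusion LMS}

Let $\bH_{k,i}$ and $\bQ_{k,i}$ be diagonal binary matrices with $M$ and $\Mg$ ones, respectively. The DCD algorithm~\cite{harrane} is
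\begin{align}
\cb{g}_{\ell k,i}&=\bQ_{\ell,i}\bu_{\ell,i}\big[d_\ell(i)-\bu_{\ell,i}^\top\big(\bH_{k,i}\bw_{k,i-1}+(\I-\bH_{k,i})\bw_{\ell,i-1}\big)\big]\nonumber\\
&\quad+(\I-\bQ_{\ell,i})\bu_{k,i}\big[d_k(i)-\bu_{k,i}^\top\bw_{k,i-1}\big],\label{eq:g}\\
\bpsi_{k,i}&=\bw_{k,i-1}+\mu_k\sum_\ell c_{\ell k}\cb{g}_{\ell k,i},\\
\bw_{k,i}&=a_{kk}\bpsi_{k,i}+\sum_{\ell\ne k}a_{\ell k}\big[\bH_{\ell,i}\bw_{\ell,i-1}+(\I-\bH_{\ell,i})\bpsi_{k,i}\big].\label{eq:comb}
\end{align}
Throughout, $1\le M<L$ and $1\le\Mg\le L$, and we set
\begin{equation}
p=\frac ML,\qquad q=\frac{\Mg}{L},\qquad \mu=\max_k\mu_k,\qquad \lambda=\max_k\lambda_{\max}(\bR_k).
\end{equation}

For $\bA=\I$ and doubly stochastic $\bC$, it is stated in~\cite[Sec.~III-A]{harrane} that DCD is stable in the mean below an explicit positive step-size bound, for all $M$ and $\Mg$. (We refer to the arXiv version.) The mean recursion derived there agrees with ours. The step that fails bounds the block maximum norm of a matrix by the largest norm of its blocks. This holds for block diagonal matrices, but not in general.

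\section{Stability of doubly-compressed diffusion LMS}

We work under the usual independence assumptions. Unlike~\cite{harrane}, we do not need the regressors to be independent across nodes.

\textbf{Assumption 1} The vectors $\col\{\bu_{1,i},\dots,\bu_{N,i}\}$ are i.i.d.\ over time, with finite fourth moments. Each noise sequence is i.i.d.\ and independent of all other signals.

\textbf{Assumption 2} The matrices $\bH_{k,i}$ and $\bQ_{k,i}$ are uniformly distributed over their possible values. They are mutually independent and independent of the data.

Let $\tw_{k,i}=\bw^o-\bw_{k,i}$ and $\tw_i=\col\{\tw_{k,i}\}$. To describe one iteration, we write $\bx=\tw_{i-1}$ and $\bx^+=\tw_i$, and we drop the time index. We introduce
\begin{gather}
\bd_{\ell k}=\bx_k-\bx_\ell,\qquad \bz_{\ell k}=p\bx_k+(1-p)\bx_\ell,\\
\cb{\Gamma}_{\ell k}=c_{\ell k}\bQ_\ell\quad(\ell\ne k),\qquad \cb{\Gamma}_{kk}=\I-\sum_{\ell\ne k}c_{\ell k}\bQ_\ell.
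\end{gather}
The matrices $\cb{\Gamma}_{\ell k}$ are diagonal and nonnegative, and their sum over $\ell$ is $\I$. Their means are $\bar c_{\ell k}\I$, where $(\bar c_{\ell k})=(1-q)\I+q\bC$. With $\tpsi_k=\bw^o-\bpsi_k$, equations \eqref{eq:g}--\eqref{eq:comb} become
\begin{align}
\tpsi_k&=\bx_k-\mu_k\cb{\xi}_k,\qquad
\cb{\xi}_k=\sum_\ell\cb{\Gamma}_{\ell k}\bu_\ell\big[\bu_\ell^\top(\bx_\ell+\bH_k\bd_{\ell k})+v_\ell\big],\label{eq:psi}\\
\bx_k^+&=\Big(\I-\sum_{\ell\ne k}a_{\ell k}\bH_\ell\Big)\tpsi_k+\sum_{\ell\ne k}a_{\ell k}\bH_\ell\bx_\ell.\label{eq:xplus}
\end{align}
The same selection matrices appear in both steps. However, given $\bx$, the vector $\tpsi_k$ is independent of $\{\bH_\ell\}_{\ell\ne k}$. This is all we need, because we never compute a cross-moment between two nodes.

Conditional expectation gives $\E\{\cb{\xi}_k\,|\,\bx\}=[\K\bx]_k$ and $\E\{\bx^+|\,\bx\}=\B\bx$, where
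\begin{align}
[\K\bx]_k&=\sum_\ell\bar c_{\ell k}\bR_\ell\bz_{\ell k},\label{eq:K}\\
[\B\bx]_k&=\bar a_k\big(\bx_k-\mu_k[\K\bx]_k\big)+p\sum_{\ell\ne k}a_{\ell k}\bx_\ell,
\qquad \bar a_k=1-p+pa_{kk}.\label{eq:B}
\end{align}
DCD is \emph{stable in the mean} if $\rho(\B)<1$. It is \emph{mean-square stable} if, without noise, $\E\|\tw_i\|^2\to0$ from every initial state. In that case the linear recursion for $\E\{\tw_i\tw_i^\top\}$ is stable, so it also converges when noise is present. Mean-square stability implies stability in the mean.

Our results are expressed through the quantities
\begin{equation}\label{eq:share}
\nu_k=\pi_k\bar a_k\mu_k,\qquad
\omega_\ell=\sum_k\nu_k\bar c_{\ell k}>0,\qquad
s_\ell=\frac1{\omega_\ell}\sum_{k\ne\ell}\nu_k\bar c_{\ell k},\qquad s=\max_\ell s_\ell.
\end{equation}
Here $\omega_\ell$ is the total weight given to the data of node $\ell$, and $s_\ell$ is the share of this weight that is used at other nodes. The critical share turns out to be
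\begin{equation}
s^\star=\frac{4p}{(1+p)^2}=\frac{4ML}{(L+M)^2}.
\end{equation}

We call the step-sizes \emph{balanced} if $\cb{\pi}$ can be chosen so that $\bC\cb{\nu}=\cb{\nu}$. With this choice,
\begin{equation}\label{eq:balanced}
\omega_\ell=\nu_\ell,\qquad s_\ell=q(1-c_{\ell\ell}).
\end{equation}
In the setting of~\cite{harrane}, where $\bA=\I$ and $\bC$ is doubly stochastic, all step-sizes are balanced: take $\pi_k=1/\mu_k$. If $\bA$ and $\bC$ are both doubly stochastic, the local rule $\mu_k=\mu_0/\bar a_k$ is balanced.

Finally, let $V(\bx)=\sum_k\pi_k\|\bx_k\|^2$. The properties of $\bA$ and $\cb{\pi}$ give
\begin{equation}\label{eq:flows}
p\sum_{\ell\ne k}a_{\ell k}=1-\bar a_k,\qquad
p\sum_{k\ne\ell}\pi_ka_{\ell k}=\pi_\ell(1-\bar a_\ell).
\end{equation}

\subsection{Mean weight behavior analysis}

\begin{theorem}\label{th:mean}
Suppose that $s<s^\star$, or that $s=s^\star$ and $L\ne3M$. Then DCD is stable in the mean whenever, for all $k$,
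\begin{equation}\label{eq:step}
\mu_k<\frac{2}{\lambda_{\max}(\cb{S}_k)},\qquad
\cb{S}_k=\frac{1+p}{2}\sum_\ell\bar c_{\ell k}\bR_\ell+\frac{1-p}{2}\,\frac{\omega_k}{\nu_k}\,\bR_k.
\end{equation}
\end{theorem}

\begin{proof}
We bound the numerical radius of $\B$ in the inner product associated with $V$. Let $\bx\ne0$ be a complex vector. By \eqref{eq:K} and \eqref{eq:B},
\begin{equation}\label{eq:split}
\sum_k\pi_k\bx_k^*[\B\bx]_k=W-\Phi_0-\Phi_1+\Phi_2,
\end{equation}
where $W=\sum_k\pi_k\bar a_k\|\bx_k\|^2$ and
\begin{align*}
\Phi_0&=\sum_\ell\omega_\ell(1-s_\ell)\|\bx_\ell\|_{\bR_\ell}^2+p\sum_\ell\sum_{k\ne\ell}\nu_k\bar c_{\ell k}\|\bx_k\|_{\bR_\ell}^2,\\
\Phi_1&=(1-p)\sum_\ell\sum_{k\ne\ell}\nu_k\bar c_{\ell k}\,\bx_k^*\bR_\ell\bx_\ell,\qquad
\Phi_2=p\sum_\ell\sum_{k\ne\ell}\pi_ka_{\ell k}\,\bx_k^*\bx_\ell.
\end{align*}
We use the inequality $2|\bx_k^*\bR\bx_\ell|\le\|\bx_k\|_{\bR}^2+\|\bx_\ell\|_{\bR}^2$ twice. With $\bR=\I$ and \eqref{eq:flows}, it gives $|\Phi_2|\le V(\bx)-W$. With $\bR=\bR_\ell$ and \eqref{eq:step}, it gives
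\begin{equation}\label{eq:upper}
\Phi_0+|\Phi_1|\le\sum_k\nu_k\|\bx_k\|_{\cb{S}_k}^2<2W.
\end{equation}

Next, choose $\zeta$ with $|\zeta|=1$ and $\zeta\Phi_1=|\Phi_1|$. Set $t=(1-p)/(2p)$, so that $1+pt^2=1/s^\star$. Expanding the squares shows that
\begin{equation}\label{eq:sos}
\Phi_0-|\Phi_1|=\sum_\ell\omega_\ell\Big(1-\frac{s_\ell}{s^\star}\Big)\|\bx_\ell\|_{\bR_\ell}^2
+p\sum_\ell\sum_{k\ne\ell}\nu_k\bar c_{\ell k}\|\bx_k-t\zeta\bx_\ell\|_{\bR_\ell}^2.
\end{equation}
Every term is nonnegative. Suppose that they all vanish, and pick $\ell$ with $\bx_\ell\ne0$. Then $s_\ell=s^\star>0$, so some $k\ne\ell$ has $\bar c_{\ell k}>0$, and $\bx_k=t\zeta\bx_\ell\ne0$. Repeating this argument, we eventually visit a node twice. This forces $t=1$, that is, $L=3M$, which is excluded when $s=s^\star$. Hence $\Phi_0>|\Phi_1|$.

Together with \eqref{eq:upper}, this gives $|W-\Phi_0|+|\Phi_1|<W$. The modulus of \eqref{eq:split} is therefore smaller than $V(\bx)$. Taking for $\bx$ an eigenvector of $\B$ proves that $\rho(\B)<1$.
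\end{proof}

For balanced step-sizes we have $\cb{S}_k\preceq\lambda\I$, so $\mu\lambda<2$ implies \eqref{eq:step}. The constant $2$ is exact. Indeed, if $\bA=\I$, $\mu_k=\mu$ and $\bR_k=\bR$, then $1-\mu\lambda$ is an eigenvalue of $\B$, with an eigenvector whose blocks are all equal. For $\bR=\I$, the bound stated in~\cite{harrane} is $2/(p+q(1-p)\max_\ell c_{\ell k})$, which can exceed this limit. Setting $p=q=1$ in \eqref{eq:step} formally returns the condition for diffusion LMS.

The restriction on $s$ is exact as well. We call a class of networks \emph{safe} if there is a constant $\tau>0$ such that every member with $\mu\lambda<\tau$ is stable in the mean.

\begin{theorem}\label{th:thresholds}
Fix $L$, $M$, $\Mg$ and $\theta\in[0,1)$, and let $\bar q=(1-\theta)q$. Among the networks with doubly stochastic $\bC$ and $c_{kk}\ge\theta$ for all $k$, consider one of the classes of Table~\ref{tab}, with its critical value $q^\star$.
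\begin{enumerate}
\item If $\bar q<q^\star$, the class is safe, with the constant $\tau$ in the table.
\item If $\bar q>q^\star$, the class is not safe. It contains a connected network with symmetric $\bC$ for which $\B$ has a real eigenvalue larger than $1$. In (a) and (b), this occurs with $\bA=\I$ and for all positive step-sizes. In (c) and (d), it occurs for all sufficiently small common step-sizes.
\end{enumerate}
Moreover, for every $L$, $M$ and $\Mg$, Theorem~\ref{th:mean} becomes false if $s^\star$ is replaced by any larger number.
\end{theorem}

\begin{table}[t]
\centering
\caption{Critical values of $\bar q=(1-\theta)\Mg/L$}
\label{tab}
{\renewcommand\arraystretch{1.5}
\begin{tabular}{|c|l|c|c|}
\hline
 & Class of networks & $q^\star$ & $\tau$\\
\hline
(a) & $\bA=\I$, commuting covariance matrices & $L/(2(L-M))$ & $2$\\
\hline
(b) & balanced step-sizes (includes $\bA=\I$ with any step-sizes) & $4ML/(L+M)^2$ & $2$\\
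\hline
(c) & doubly stochastic $\bA$, common step-size & $4M/(L+3M)$ & $4/(2+p)$\\
\hline
(d) & left-stochastic $\bA$, common step-size & $0$ & --\\
\hline
\end{tabular}}
\end{table}

\begin{proof}[Proof of part 1]
Case (b) follows from \eqref{eq:balanced} and Theorem~\ref{th:mean}. In case (c), take $\pi_k=1$. Then $(1-p)\mu\le\nu_k\le\mu$, and hence
\[
\frac{s_\ell}{1-s_\ell}\le\frac{\bar q}{(1-p)(1-\bar q)},\qquad \frac{\omega_k}{\nu_k}\le\frac1{1-p}.
\]
Since $s^\star/(1-s^\star)=4p/(1-p)^2$, the first bound gives $s<s^\star$ when $\bar q<4p/(1+3p)$. The second gives $\cb{S}_k\preceq(1+p/2)\lambda\I$. Theorem~\ref{th:mean} then applies. Case (a) is treated in Section~\ref{app:commuting}, and case (d) is vacuous.
\end{proof}

The converse statements are proved in Section~\ref{sec:examples}. Theorem~\ref{th:thresholds} yields two design rules. First, $\Mg\le M$ is always safe in classes (a)--(c). Second, with balanced step-sizes, every $\Mg$ is safe if $c_{kk}>(L-M)^2/(L+M)^2$ for all $k$. Raising the self-weights to this level costs no communication.

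\subsection{Mean-square error behavior analysis}

We need two more parameters. Let $\kappa>0$ and $\alpha\ge0$ satisfy
\begin{align}
\E\{\|\bu_{k,i}\|^2\bu_{k,i}\bu_{k,i}^\top\}&\preceq\kappa\bR_k\quad\text{for all }k,\label{eq:kappa}\\
a_{kk}a_{\ell k}&\ge\alpha\,\bar c_{\ell k}\quad\text{for all }\ell\ne k.\label{eq:alpha}
\end{align}
Condition \eqref{eq:kappa} is standard for a single LMS filter~\cite{bach}. For Gaussian regressors, it holds with $\kappa=\max_k\tr(\bR_k)+2\lambda$. The number $\alpha$ measures the strength of the combination step on the links that carry gradients, and $\alpha=0$ is always allowed. We set $\bar\kappa=\kappa+\lambda/4$ and
\begin{equation}
\varepsilon=1-\frac{\mu\bar\kappa}2,\qquad
\Delta=(1-p+\varepsilon p)(1-s)-\frac{s(1-p)^2}{4p\varepsilon},\qquad
\eta=\frac{\alpha}{2\mu}-(1-p)\mu\kappa\lambda.
\end{equation}
At $\varepsilon=1$, the quantity $\Delta$ equals $1-s/s^\star$, the relative distance to the threshold.

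\begin{theorem}\label{th:ms}
Suppose that $\varepsilon>0$ and that, for some $\gamma>0$,
\begin{equation}\label{eq:mscond}
2\Delta\bR_\ell+\eta\I\succeq\gamma\bR_\ell\quad\text{for all }\ell.
\end{equation}
Then DCD is mean-square stable, and its excess mean-square errors satisfy
\begin{equation}\label{eq:emse}
\lim_{i\to\infty}\sum_\ell\omega_\ell\,\E\|\tw_{\ell,i}\|_{\bR_\ell}^2\le\mu\Lambda\sum_\ell\omega_\ell\,\sigma_{v,\ell}^2\tr(\bR_\ell),
\end{equation}
where $\Lambda=1/(2\varepsilon)+sh^2/(p\gamma)$ and $h=p+(1-p)/(2\varepsilon)$.
\end{theorem}

\begin{proof}
Expectations are conditional on $\bx$. We write $n_\ell=\sigma_{v,\ell}^2\tr(\bR_\ell)$.

\emph{Adaptation step.} Each entry of $\cb{\xi}_k$ in \eqref{eq:psi} is a convex combination. Its weights have means $\bar c_{\ell k}$ and are independent of the data and of $\bH_k$. Jensen's inequality and \eqref{eq:kappa} give
\[
\E\|\cb{\xi}_k\|^2\le\sum_\ell\bar c_{\ell k}\big[\kappa\,\E\|\bx_\ell+\bH_k\bd_{\ell k}\|_{\bR_\ell}^2+n_\ell\big].
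\]
We have $\bx_\ell+\bH_k\bd_{\ell k}=\bz_{\ell k}+(\bH_k-p\I)\bd_{\ell k}$. The matrix $\bH_k-p\I$ has zero mean, and its square has mean $p(1-p)\I$. Therefore
\begin{align}
\E\|\tpsi_k\|^2\le{}&\|\bx_k\|^2-2\mu_k\sum_\ell\bar c_{\ell k}\,\bx_k^\top\bR_\ell\bz_{\ell k}\nonumber\\
&+\mu_k^2\sum_\ell\bar c_{\ell k}\big[\kappa\|\bz_{\ell k}\|_{\bR_\ell}^2+p(1-p)\kappa\lambda\|\bd_{\ell k}\|^2+n_\ell\big].\label{eq:adapt}
\end{align}

\emph{Combination step.} For nonnegative weights $b_j$ with unit sum,
\[
\Big(\sum_jb_jy_j\Big)^2=\sum_jb_jy_j^2-\sum_{j<j'}b_jb_{j'}(y_j-y_{j'})^2.
\]
This identity is a familiar tool for random averaging dynamics~\cite{touri}. We apply it to each entry of \eqref{eq:xplus} and keep only the pairs that involve $\tpsi_k$, whose weight is at least $a_{kk}$. Since $\tpsi_k$ is independent of $\{\bH_\ell\}_{\ell\ne k}$,
\begin{equation}\label{eq:combine}
\E\|\bx_k^+\|^2\le\bar a_k\E\|\tpsi_k\|^2+p\sum_{\ell\ne k}a_{\ell k}\|\bx_\ell\|^2-D_k,
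\qquad D_k=p\sum_{\ell\ne k}a_{kk}a_{\ell k}\,\E\|\tpsi_k-\bx_\ell\|^2.
\end{equation}
By Jensen's inequality,
\[
\E\|\tpsi_k-\bx_\ell\|^2\ge\|\bd_{\ell k}-\mu_k[\K\bx]_k\|^2\ge\tfrac12\|\bd_{\ell k}\|^2-\mu_k^2\|[\K\bx]_k\|^2,
\]
and $\|[\K\bx]_k\|^2\le\lambda\sum_\ell\bar c_{\ell k}\|\bz_{\ell k}\|_{\bR_\ell}^2$. In $D_k$, we first replace $a_{kk}a_{\ell k}$ by the smaller number $\alpha\bar a_k\bar c_{\ell k}$ and then insert these bounds. Since $\alpha\sum_{\ell\ne k}\bar c_{\ell k}\le a_{kk}(1-a_{kk})\le1/4$, we get
\begin{equation}\label{eq:D}
D_k\ge\bar a_k\sum_\ell\bar c_{\ell k}\Big[\frac{p\alpha}2\|\bd_{\ell k}\|^2-\frac{\mu_k^2\lambda}4\|\bz_{\ell k}\|_{\bR_\ell}^2\Big].
\end{equation}

\emph{Summation over the network.} We multiply \eqref{eq:combine} by $\pi_k$, sum over $k$, and use \eqref{eq:flows}, \eqref{eq:adapt} and \eqref{eq:D}. With $\mu_k\le\mu$ and $\bx_k=\bz_{\ell k}+(1-p)\bd_{\ell k}$, this gives
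\begin{gather}
\E V(\bx^+)\le V(\bx)-\sum_\ell\omega_\ell\Psi_\ell+\mu\sum_\ell\omega_\ell n_\ell,\label{eq:drift}\\
\Psi_\ell=\big\langle2\varepsilon\|\bz_{\ell k}\|_{\bR_\ell}^2+2(1-p)\bd_{\ell k}^\top\bR_\ell\bz_{\ell k}+p\eta\|\bd_{\ell k}\|^2\big\rangle.\nonumber
\end{gather}
Here $\langle\cdot\rangle$ is the average over $k$, for fixed $\ell$, with probabilities $\nu_k\bar c_{\ell k}/\omega_\ell$.

Fix $\ell$, and let $\cb{m}=\langle\bd_{\ell k}\rangle$ and $T=\langle\|\bd_{\ell k}\|_{\bR_\ell}^2\rangle$. We have $\bd_{\ell\ell}=0$, and the indices $k\ne\ell$ have total probability $s_\ell\le s$. The Cauchy--Schwarz inequality thus gives $\|\cb{m}\|_{\bR_\ell}^2\le sT$. Using $\bz_{\ell k}=\bx_\ell+p\bd_{\ell k}$ and completing the square,
\begin{align*}
&\big\langle\varepsilon\|\bz_{\ell k}\|_{\bR_\ell}^2+(1-p)\bd_{\ell k}^\top\bR_\ell\bz_{\ell k}\big\rangle\\
&\qquad=\varepsilon\|\bx_\ell+h\cb{m}\|_{\bR_\ell}^2+p(1-p+\varepsilon p)\big(T-\|\cb{m}\|_{\bR_\ell}^2\big)-\frac{(1-p)^2}{4\varepsilon}\|\cb{m}\|_{\bR_\ell}^2\\
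&\qquad\ge\varepsilon\|\bx_\ell+h\cb{m}\|_{\bR_\ell}^2+p\Delta T.
\end{align*}
By \eqref{eq:mscond}, it follows that $\Psi_\ell\ge2\varepsilon\|\bx_\ell+h\cb{m}\|_{\bR_\ell}^2+p\gamma T$. Since $\|\bx_\ell\|_{\bR_\ell}\le\|\bx_\ell+h\cb{m}\|_{\bR_\ell}+h\sqrt{sT}$, the Cauchy--Schwarz inequality gives $\|\bx_\ell\|_{\bR_\ell}^2\le\Lambda\Psi_\ell$. Hence
\[
\E V(\bx^+)\le V(\bx)-\frac1\Lambda\sum_\ell\omega_\ell\|\bx_\ell\|_{\bR_\ell}^2+\mu\sum_\ell\omega_\ell n_\ell.
\]
Without noise, the unconditional mean of $V(\tw_i)$ decays geometrically, which proves stability. With noise, we take total expectations and let $i\to\infty$ to obtain \eqref{eq:emse}.
\end{proof}

If $\alpha>0$ and $\mu$ is small, we may take $\gamma=2\Delta+\eta/\lambda$. Then $\Lambda=1/2+O(\mu)$, with a constant that depends only on $p$, $\alpha$, $\kappa$ and $\lambda$. To first order, the weighted error of DCD is thus at most that of isolated LMS filters with step-size $\mu$, uniformly over all such networks. We now make the step-size condition explicit.

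\begin{corollary}\label{cor}
Let $\chi\ge\lambda/\min_k\lambda_{\min}(\bR_k)$. DCD is mean-square stable in each of the following cases.
\begin{enumerate}
\item The share $s$ is arbitrary, $\mu\bar\kappa\le1$, and $\mu\lambda<\alpha M/(2(L-M))$.
\item We have $\beta=1-s/s^\star>0$, $\mu\bar\kappa\le\beta/3$, and $\mu\le\max\{\beta/(\kappa\chi),\sqrt{\alpha/(2\kappa\lambda)}\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $\varepsilon\ge1/2$, so it suffices to show that $2\Delta\bR_\ell+\eta\I\succ0$. In the first case, $2\Delta\ge-(1-p)^2/p$, while $\eta>\lambda(1-p)/p-\lambda(1-p)=\lambda(1-p)^2/p$.

In the second case, let $e=1-\varepsilon\le\beta/6$. We have $1/\varepsilon\le1+2e$ and $s(1-p)^2/(4p)=s/s^\star-s\le1$. Hence $\Delta\ge\beta-3e\ge\beta/2$. The smallest eigenvalue of $2\Delta\bR_\ell+\eta\I$ is then at least $\beta\lambda/\chi+\alpha/(2\mu)-(1-p)\mu\kappa\lambda$. This is positive, because one of its first two terms is at least $\mu\kappa\lambda$.
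\end{proof}

Neither bound involves $N$ or a spectral gap. The dependence on $\alpha$ and $\chi$ cannot be improved.

\begin{theorem}\label{th:order}
Fix $L$, $M$, $\Mg<L$ and $\theta\in[0,1)$, and let $\bar q=(1-\theta)q$. For $0\le\alpha\le1/4$ and $\chi\ge1$, consider all networks with Gaussian regressors such that $\chi^{-1}\I\preceq\bR_k\preceq\I$, the matrices $\bA$ and $\bC$ are doubly stochastic, $c_{kk}\ge\theta$, and \eqref{eq:alpha} holds. Use the step-sizes $\mu_k=\mu_0/\bar a_k$. Let $\mu^\star(\alpha,\chi)$ be the infimum of the values $\mu_0>0$ for which one of these networks is not mean-square stable. Then
\begin{equation}
\mu^\star(\alpha,\chi)\asymp
\begin{cases}
\sqrt\alpha+1/\chi&\text{if }\bar q<s^\star,\\
\alpha&\text{if }\bar q>s^\star\text{ and }\chi\ge\chi_0.
\end{cases}
\end{equation}
The symbol $\asymp$ denotes equality up to positive factors. These factors and $\chi_0$ depend only on $L$, $M$, $\Mg$ and $\theta$.
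\end{theorem}

\begin{proof}
The lower bounds follow from Corollary~\ref{cor}, with $\lambda\le1$, $\kappa=L+2$, $s\le\bar q$ and $\mu\le\mu_0/(1-p)$. The upper bounds are proved in Examples 1 and 3 below.
\end{proof}

The combination step therefore plays two roles. Above the threshold, it is needed for any stability guarantee. Below the threshold, it prevents the mean-square limit from vanishing with the smallest eigenvalue of the covariances, an effect that the mean recursion does not reveal.

\section{Worst-case networks}\label{sec:examples}

In this section, we prove the converse statements with three families of networks. The regressors can be taken Gaussian and independent across nodes, so the assumptions of~\cite{harrane} on the data hold.

In the first two examples, we specify $2\times2$ covariances and extend them to $\diag\{\bR_k,\I_{L-2}\}$. The matrix $\B$ then splits into a direct sum, and we only consider the part that acts on the first two coordinates. If this part satisfies $\det(\I-\B)<0$, then $\B$ has a real eigenvalue larger than $1$. The main ingredient is the following lemma, proved in Section~\ref{app:path}.

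\begin{lemma}\label{lem:path}
Let $a,c,b'>0$ and $b\ge0$, with $c^2>4ab$. There exist $n\ge4$ and $2\times2$ matrices $\bR_1,\dots,\bR_n$ with $0\prec\bR_k\preceq\I$ such that the $2n\times2n$ matrix $\cpb{P}$ defined by
\begin{equation}\label{eq:P}
[\cpb{P}\bx]_k=b_k\bR_k\bx_k+\frac12\sum_{\ell:\,|\ell-k|=1}\bR_\ell(a\bx_k+c\bx_\ell)
\end{equation}
has a negative determinant. Here $b_1=b_n=b'$, and $b_k=b$ otherwise.
\end{lemma}

\subsubsection{Example 1 (a path)}
Let $\bar q>s^\star$. On a path with $n$ nodes, set $c_{\ell k}=(1-\theta)/2$ for adjacent nodes, and put the remaining weight on the diagonal. Then $\K=\cpb{P}$ with
\[
a=p\bar q,\qquad c=(1-p)\bar q,\qquad b=1-\bar q,\qquad b'=1-\bar q/2.
\]
The inequality $c^2>4ab$ is equivalent to $\bar q>s^\star$. Take $n$ and the covariances from Lemma~\ref{lem:path}. For $\bA=\I$,
\[
\det(\I-\B)=\det\cpb{P}\,\prod_k\mu_k^2<0
\]
for all positive step-sizes. This proves part 2 of Theorem~\ref{th:thresholds} for class (b).

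Now let $\bA=(1-2\alpha)\I+2\alpha\bC$ with $\alpha\le1/4$. Since $a_{kk}\ge1/2$, condition \eqref{eq:alpha} holds. With $\mu_k=\mu_0/\bar a_k$,
\[
\I-\B=\mu_0\Big[\cpb{P}+\frac{2p\alpha}{\mu_0}(\I-\bC)\otimes\I_2\Big].
\]
By continuity, the determinant is negative whenever $\alpha/\mu_0$ is below a positive constant. This proves the upper bound in the second case of Theorem~\ref{th:order}, with $\chi_0=1/\min_k\lambda_{\min}(\bR_k)$.

The network can be small. Take $L=\Mg=50$ and $M=5$, a setting used in the second experiment of~\cite{harrane}, and the Metropolis weights of the path, for which $\theta=1/3$. In the notation of Section~\ref{app:path}, $g(t)=9t/(t^2+5)$ and $g(9/4)=324/161>2$. By \eqref{eq:det}, four nodes suffice for divergence at all step-sizes.

\subsubsection{Example 2 (a path of clusters)}
Replace each node of the path by a cluster of two sensors and two relays. Let $\bA=\I_n\otimes\bA_0$, where, with the sensors listed first and $\epsilon_1,\epsilon_2\in(0,1)$,
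\[
\bA_0=\begin{pmatrix}
0&1-\epsilon_1&\epsilon_2&0\\
1-\epsilon_1&0&0&\epsilon_2\\
\epsilon_1&0&1-\epsilon_2&0\\
0&\epsilon_1&0&1-\epsilon_2
\end{pmatrix}.
\]
This matrix is left-stochastic and irreducible. We take $\cb{\pi}=(\epsilon_2,\epsilon_2,\epsilon_1,\epsilon_1)^\top$ on each cluster. In $\bC$, for $j=1,2$, link the $j$-th sensor of each cluster to the $j$-th relay of each adjacent cluster, with weight $(1-\theta)/2$ in both directions. Put the remaining weight on the diagonal. With a common step-size $\mu$, the ratio of $\nu_k$ at a relay to $\nu_k$ at a sensor is
\[
r=\frac{\epsilon_1}{\epsilon_2}\,\frac{1-p\epsilon_2}{1-p}.
\]
The sensors of cluster $k$ have covariance $\bR_k$, and all relays have covariance $\epsilon_0\I$.

We have $\I-\B=\cpb{L}+\mu\cpb{D}\K$, where $\cpb{L}=p(\I-\bA^\top)\otimes\I_2$ and $\cpb{D}=\diag\{\bar a_k\I_2\}$. Zero is a semisimple eigenvalue of $\cpb{L}$ with multiplicity $2n$, and the other eigenvalues have positive real parts. The kernel consists of the vectors that are constant on clusters. The projection onto the kernel along the range takes $\cb{\pi}$-weighted averages over clusters. In a basis adapted to the kernel and the range, the Schur complement formula gives
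\[
\det(\I-\B)=\mu^{2n}\big(d_0\det\K_0+O(\mu)\big).
\]
Here $d_0>0$ is the product of the nonzero eigenvalues of $\cpb{L}$, and $\K_0$ is the restriction of $\cpb{D}\K$ to the kernel, followed by the projection.

For $\epsilon_0=0$, a sensor contributes to \eqref{eq:K} only through its own data, and a relay only through the adjacent sensors. Thus $\K_0$ is a positive multiple of $\cpb{P}$ with
\[
a=rp\bar q,\qquad c=r(1-p)\bar q,\qquad b=1-\bar q,\qquad b'=1-\bar q/2.
\]
Lemma~\ref{lem:path} applies if
\begin{equation}\label{eq:r}
r\bar q(1-p)^2>4p(1-\bar q).
\end{equation}
In that case $\det\K_0<0$ for a small $\epsilon_0>0$, and $\det(\I-\B)<0$ for all sufficiently small $\mu$.

If $\epsilon_1=\epsilon_2$, then $\bA$ is symmetric, and $r$ can be arbitrarily close to $1/(1-p)$. Hence \eqref{eq:r} can be met when $\bar q>4p/(1+3p)$, which settles class (c). In general $r$ takes every positive value, which settles class (d).

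Finally, given $s_0\in(s^\star,1)$, choose $\theta$ so that $\bar q\le s_0$, and then $r\ge1$ so that $r\bar q/(1-\bar q+r\bar q)=s_0$. The largest share in \eqref{eq:share} is that of the sensors in the interior clusters, and it equals $s_0$. Moreover, \eqref{eq:r} is equivalent to $s_0>s^\star$. This proves the last statement of Theorem~\ref{th:thresholds}.

The matrix $\bA$ used here is reducible. For any fixed $\mu$, the negative determinant survives if we mix $\bA$ with a small enough multiple of a symmetric primitive stochastic matrix on the same graph. The critical values for safety in (c) and (d) are therefore unchanged if $\bA$ is required to be primitive.

\subsubsection{Example 3 (two nodes)}
Let $N=2$, $c_{11}=c_{22}=\theta$ and $\bR_1=\bR_2=\bR$.

First take $\bR=\I$ and $\bA=\I$. On each coordinate, $\K$ has eigenvalues $1$ and $1-2(1-p)\bar q$. If $\bar q>1/(2(1-p))$, the corresponding $2\times2$ block of $\I-\B$ has a negative determinant for all step-sizes. This settles class (a) and completes the proof of Theorem~\ref{th:thresholds}. If $L=3M$ and $\bar q=s^\star=3/4$, then $\K$ is singular, so the exception in Theorem~\ref{th:mean} is necessary.

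We turn to the first case of Theorem~\ref{th:order}. Let $\bA=(1-2\alpha)\I+2\alpha\bC$ and $\mu_k=\mu_0/\bar a_k$. Define
\[
\cb{e}_\pm=\tfrac1{\sqrt2}(1,\pm1,0,\dots,0)^\top,\qquad
\bR=\chi^{-1}\I+(1-\chi^{-1})\cb{e}_+\cb{e}_+^\top,\qquad
y=\cb{e}_-^\top(\bx_1-\bx_2),
\]
and define $y^+$ in the same way from $\bx^+$. We set the noise to zero and condition on $\bx$. By \eqref{eq:B}, $\E y^+=my$, where
\[
m=1-4p\alpha(1-\theta)-\frac{\mu_0}{\chi}\big(1-2(1-p)\bar q\big),\qquad
m^2\ge2m-1\ge1-8\alpha-\frac{2\mu_0}\chi.
\]

To bound the variance from below, we correlate $y^+$ with $\phi=\phi_H\phi_Q$. Here $\phi_H$ is the first diagonal entry of $\bH_1$ minus the second, and $\phi_Q$ is defined likewise from $\bQ_2$. Let
\[
\tau_H=\frac{M(L-M)}{L(L-1)},\qquad \tau_Q=\frac{\Mg(L-\Mg)}{L(L-1)},\qquad \cb{J}=\diag\{1,-1,0,\dots,0\}.
\]
Then $\E\phi_H=\E\phi_Q=0$, $\E\phi^2=4\tau_H\tau_Q$, $\E\{\phi_H\bH_1\}=\tau_H\cb{J}$ and $\E\{\phi_Q\bQ_2\}=\tau_Q\cb{J}$. Only terms that contain both $\bH_1$ and $\bQ_2$ correlate with $\phi$. The vector $\bx_2^+$ does not depend on $\bQ_2$. In $\bx_1^+$, the only such term is
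\[
-\mu_1c_{21}(\I-a_{21}\bH_2)\bQ_2\bu_2\bu_2^\top\bH_1(\bx_1-\bx_2).
\]
Since $\cb{J}\bR\cb{J}\cb{e}_-=\cb{e}_-$, we find $\E\{\phi y^+\}=-\mu_0(1-\theta)\tau_H\tau_Q\,y$. Bessel's inequality for the orthogonal variables $1$ and $\phi$ gives
\[
\E\{(y^+)^2\}\ge\Big(1-8\alpha-\frac{2\mu_0}\chi+\tau_0\mu_0^2\Big)y^2,\qquad \tau_0=\frac{(1-\theta)^2\tau_H\tau_Q}4>0.
\]
The factor exceeds $1$ if $\mu_0>\sqrt{8\alpha/\tau_0}+2/(\tau_0\chi)$. The second moment then grows geometrically from any initial state with $y\ne0$. This completes the proof of Theorem~\ref{th:order}.

\section{Conclusion}

Gradients evaluated at partially transmitted estimates can destabilize a network, however small the step-sizes are. We determined the exact compression levels at which this becomes possible for the DCD algorithm, with and without its combination step. Below the threshold, balanced step-sizes retain the full mean stability range of LMS. We also obtained mean-square conditions of optimal order in the combination strength and the eigenvalue spread. These limits are worst-case statements, and a particular network may be stable beyond them. The best constants in Theorem~\ref{th:order} remain open, and the bound \eqref{eq:emse} does not quantify the gain due to cooperation.

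\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

It is enough to find positive semidefinite matrices with $\det\cpb{P}<0$. Adding a small multiple of $\I$ to each of them and rescaling then proves the lemma.

Let $t>0$, let $\cb{f}_1,\cb{f}_2$ be a basis of $\mathbb{R}^2$, and set
\[
\cb{f}_{k+1}=2t\cb{f}_k-\cb{f}_{k-1},\qquad \bR_k=\cb{f}_k\cb{f}_k^\top.
\]
Any two consecutive vectors are linearly independent. So are $\cb{f}_{k-1}$ and $\cb{f}_{k+1}$, because $t\ne0$. The matrices
\[
\cb{G}_k=b_k\bR_k+\frac a2\sum_{\ell:\,|\ell-k|=1}\bR_\ell
\]
are therefore positive definite. Let $\cpb{G}=\diag\{\cb{G}_k\}$, let $\cpb{F}=\diag\{\cb{f}_k\}$, of size $2n\times n$, and let $\cb{T}$ be the adjacency matrix of the path. Then $\cpb{P}=\cpb{G}+\frac c2(\cb{T}\otimes\I_2)\cpb{F}\cpb{F}^\top$. The identity $\det(\I+\cb{X}\cb{Y})=\det(\I+\cb{Y}\cb{X})$ gives
\[
\det\cpb{P}=\det\cpb{G}\,\det(\I_n+\cb{Z}),\qquad
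Z_{k\ell}=\frac c2\,T_{k\ell}\,\cb{f}_k^\top\cb{G}_k^{-1}\cb{f}_\ell.
\]

With $\cb{F}=(\cb{f}_1\ \cb{f}_2)$, we have $\cb{G}_1=\cb{F}\diag\{b',a/2\}\cb{F}^\top$. Thus $\cb{F}^\top\cb{G}_1^{-1}\cb{F}$ is diagonal, and the first row of $\cb{Z}$ vanishes. The same holds for the last row.

For $1<k<n$, take $\cb{F}=(\cb{f}_{k-1}\ \cb{f}_{k+1})$ and $\cb{1}=(1,1)^\top$. Then $\cb{f}_k=\cb{F}\cb{1}/(2t)$, and
\[
\cb{G}_k=\cb{F}\Big(\frac a2\I+\frac b{4t^2}\cb{1}\cb{1}^\top\Big)\cb{F}^\top,\qquad
\cb{f}_k^\top\cb{G}_k^{-1}\cb{F}=\frac t{at^2+b}\,\cb{1}^\top.
\]
Hence $Z_{k,k\pm1}=g(t)/2$, where $g(t)=ct/(at^2+b)$. Expanding $\det(\I_n+\cb{Z})$ along its first and last rows leaves a tridiagonal Toeplitz determinant of order $n-2$. We obtain
\begin{equation}\label{eq:det}
\det\cpb{P}=\det\cpb{G}\,\prod_{j=1}^{n-2}\Big(1-g(t)\cos\frac{j\pi}{n-1}\Big).
\end{equation}

The function $g$ takes every value in the interval $(0,c/(2\sqrt{ab}))$, whose right end is infinite if $b=0$. This right end exceeds $1$ by assumption. Choose $n\ge4$ so that $1/\cos(\pi/(n-1))$ lies in the interval, and then $t$ so that $g(t)$ is slightly larger than this number. The factor $j=1$ in \eqref{eq:det} is negative and all the others are positive. \qed

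\subsection{Commuting covariance matrices}\label{app:commuting}

We prove part 1 of Theorem~\ref{th:thresholds} for class (a) by a scaled Gershgorin argument. Write $\bC=\theta\I+(1-\theta)\bC'$, where $\bC'$ is doubly stochastic. Set $a=p\bar q$, $b=1-\bar q$ and $c=(1-p)\bar q$. Then $a+b=1-c$, and the hypothesis reads $c<1/2$.

In a common eigenbasis of the covariances, $\I-\B$ splits into $L$ matrices of order $N$. Let $r_k\in(0,\lambda]$ be the eigenvalues associated with one basis vector, and let $\bar r_k=\sum_\ell c'_{\ell k}r_\ell$. The corresponding matrix maps $(x_k)$ to
\[
\mu_k\Big(g_kx_k+c\sum_\ell c'_{\ell k}r_\ell x_\ell\Big),\qquad g_k=a\bar r_k+br_k\le(1-c)\lambda.
\]
Let $z$ be an eigenvalue with eigenvector $(x_k)$. Put $\vartheta=b/(a+b)$, and choose $k$ to maximize $r_k^\vartheta|x_k|$. Jensen's inequality and the weighted arithmetic--geometric mean inequality give
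\[
|z-\mu_kg_k|\le\mu_kc\,r_k^\vartheta\sum_\ell c'_{\ell k}r_\ell^{1-\vartheta}
\le\mu_kc\,r_k^\vartheta\,\bar r_k^{\,1-\vartheta}\le\frac c{1-c}\,\mu_kg_k.
\]
The real diameter of this disc has endpoints $\mu_kg_k(1-2c)/(1-c)>0$ and $\mu_kg_k/(1-c)\le\mu\lambda<2$. Therefore $|1-z|<1$, and $\rho(\B)<1$. \qed

\end{document}
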